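# On the terminal accuracy of shrinking horizon move-blocking predictive control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the worst-case terminal error of the two-step relaxed Shrinking horizon Blocking Predictive Control (SBPC) of Farooqi, Fagiano and Colaneri [1], under input disturbances bounded by $\bar d$. For a plant sampled with period $T_s$ over a fixed time interval, Theorem 1 of [1] gives a bound of order $\bar d/T_s$. We prove three results, all without intermediate state constraints.

- Under the assumptions of [1], we give a smaller bound, which is best possible for Lipschitz plants. It is of order $\bar d$ in the sampled case (Theorem 1).
- The main result, Theorem 2, concerns Euler-sampled control-affine plants in controller form, with a point target, convex input constraints and a smooth cost that is convex in the input (strongly so at the target). It assumes that the programs are solved globally and that the continuous-time optimal input is unique and ends unsaturated. For a fixed block length and small $\bar d$ and $T_s$, the worst-case error of the unmodified algorithm is of order
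$$\bar d\,\big(T_s+e^{-(\vartheta+o(1))/\bar d}\big),$$
from above and from below, with an explicit exponent $\vartheta$.
- For the same plants and any cost, a linear tightening of the input constraints removes the exponential term, provided that the tightened problem is initially feasible and the sampling and blocking are fine enough. The order $\bar dT_s$, which no causal controller can improve, is then reached with a number of blocks independent of $T_s$ (Theorem 3).

## 2 Motivating application: stopping a train on time

Consider a point-mass version of the train in [1]:
$$x_1(k+1)=x_1(k)+T_sx_2(k),\qquad x_2(k+1)=x_2(k)+T_s\big(u(k)+d(k)\big),\qquad |u|\le1 .$$
The train must travel a distance $y_f>0$ from rest to rest in time $t_f$, with stage cost $u^2$. The guarantee of [1] deteriorates as $T_s$ decreases, although the controller then corrects the motion more often.

If $6y_f<t_f^2$, the continuous-time optimal input is $(6y_f/t_f^2)(1-2t/t_f)$. Theorem 2 then applies with
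$$\vartheta=\tfrac12\big(1-6y_f/t_f^2\big),$$
which is half of the braking capacity left unused on arrival. Nonsmooth energy costs such as the one in [1], and runs that end at full braking, are outside Theorem 2. They motivate Theorem 3.

## 3 Problem abstraction and two-step relaxed SBPC approach

The plant is
$$x(k+1)=f\big(x(k),u(k)+d(k)\big),\qquad x(0)=x_0\in\mathbb R^n,\quad u(k)\in U\subset\mathbb R^m. \tag{1}$$
It should reach a closed set $X_f$ at time $k_f$, with stage cost $\ell(x,u)$. We write $K_k=k_f-k$ and $\Delta(x,X)=\min_{y\in X}\|x-y\|$, where $\|\cdot\|$ is any norm. The first two assumptions are those of [1].

**Assumption 1.** There are class-$\mathcal K$ functions $a_x,a_u$ such that, for all states and all disturbed inputs,
$$\|f(x,u)-f(y,u)\|\le a_x(\|x-y\|),\qquad \|f(x,u)-f(x,v)\|\le a_u(\|u-v\|).\qquad\square$$

**Assumption 2.** The disturbance satisfies $\|d(k)\|\le\bar d$ for all $k$, with $\bar d>0$. $\square$

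The journal version [2] of [1] treats more general input parametrizations and also bounds the constraint violation by a function of $\bar d$. Later robust shrinking horizon schemes redesign the controller with tubes or tightened constraints, for linear [3, 4] and nonlinear [5] plants. Accuracy and suboptimality estimates for nominal re-optimization are given in [6, 7], and accuracy limits imposed by bounded feedback gains in [8]. In missile guidance it is classical that some linear terminal laws demand an input that grows logarithmically as the time to go vanishes [9]. This effect underlies Theorem 2. We have not found matching upper and lower bounds of this kind for constrained nonlinear predictive control.

### 3.1 Blocking patterns

At time $k$, the steps $k,\dots,k_f-1$ are divided by a partition $\mathcal P_k$ into intervals, called blocks. A *plan* is a $U$-valued input sequence that is constant on each block.

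**Definition 1.** Let $L\ge1$ and $\mu\ge0$. The blocking is *nested* if each block of $\mathcal P_{k+1}$ lies in a block of $\mathcal P_k$. It is *$(L,\mu)$-fine* if each block of $\mathcal P_k$ has at most $\max\{L,\mu K_k\}$ elements. $\square$

All blockings below are nested, so the tail of a plan is a plan at the next time step. This is an instance of transferability in the sense of [2]. The blocking of [1] is nested and $(L,0)$-fine.

A second example, in the spirit of [1, Remark 1] and of the block splitting in [3], is the *dyadic blocking*. Fix $N$, let $L_k\in\{1,2,4,\dots\}$ be minimal with $NL_k\ge K_k$, and start blocks at $k$ and at the later times $k_f-iL_k$. This blocking is nested and $(1,2/N)$-fine, and it never has more than $N$ blocks.

### 3.2 The algorithm and a sharp general bound

Let $x(j|k)$ be the nominal prediction from $x(k)$ under a plan $u(\cdot|k)$.

**Algorithm 1.** *Two-step relaxed SBPC strategy* [1]. At each $k=0,\dots,k_f-1$:

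1. Compute the minimum $\gamma_k$ of $\Delta(x(K_k|k),X_f)$ over all plans.
2. Minimize $\sum_{j<K_k}\ell(x(j|k),u(j|k))$ over the plans with $\Delta(x(K_k|k),X_f)\le\gamma_k$.
3. Apply $u(k)=u(0|k)$. $\square$

Minima are global and are assumed to be attained. Ties are broken by any deterministic causal rule. The worst-case error is
$$E=\sup\big\{\Delta(x(k_f),X_f):\ \|d(k)\|\le\bar d\ \text{ for all }k\big\}.$$
Theorem 1 of [1] states that $\gamma_0=0$ implies
$$E\le\sum_{j=0}^{k_f-1}\beta_j,\qquad \beta_0=a_u(\bar d),\quad \beta_j=a_u(\bar d)+a_x(\beta_{j-1}). \tag{2}$$
Denote by $a_x^j$ the $j$-fold composition of $a_x$, with $a_x^0$ the identity.

**Theorem 1.** Let Assumptions 1 and 2 hold. If $\gamma_k=0$ at some time $k$, then
$$\Delta(x(k_f),X_f)\le\sum_{j=0}^{K_k-1}a_x^j\big(a_u(\bar d)\big). \tag{3}$$
For $k=0$ and $k_f\ge2$, this bound is strictly smaller than (2). For all linear $a_x,a_u$, there is a problem with $\gamma_0=0$ on which no controller can guarantee less than (3) with $k=0$. $\blacksquare$

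**Proof.** Set $\gamma_{k_f}=\Delta(x(k_f),X_f)$. The state $x(i+1)$ is within $a_u(\bar d)$ of $x(1|i)$. Applying the tail of the plan of time $i$ from both states gives
$$\gamma_{i+1}\le\gamma_i+a_x^{K_i-1}(a_u(\bar d)).$$
Summation proves (3). By induction, $\beta_j>a_x^j(a_u(\bar d))$ for $j\ge1$.

For the last claim, let $a_x(s)=c_xs$ and $a_u(s)=c_us$. Take $f(x,u)=c_xx+c_uu$, $U=[0,1]$, $x_0=0$, $X_f=\{0\}$ and $d\equiv\bar d$. Every controller yields $x(k_f)\ge\sum_{j<k_f}c_x^jc_u\bar d$. $\blacksquare$

**Remark 1.** Comparing consecutive predictions is a standard device [10]. The proof only needs step 1 to do no worse than the tail and step 2 to return a feasible plan. It therefore covers local solvers, and also state constraints that never exclude the tail, which is the setting of the proof in [1].

## 4 Sampled plants: algorithms and worst-case accuracy

From now on $t_f=k_fT_s$ is fixed, $\tau_k=K_kT_s$ and $\bar d\le1$.

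**Assumption 3.** The state has components $x_{i,q}$, with $1\le i\le m$ and $0\le q<r_i$, where $r_i\ge1$. The map $f$ is the forward Euler discretization of
$$\dot x_{i,0}=[F(x)+b(x)u]_i,\qquad \dot x_{i,q}=x_{i,q-1}\quad(1\le q<r_i). \tag{4}$$
The functions $F$ and $b$ are globally Lipschitz, and $b$ is bounded. The set $U$ is compact and convex, $X_f=\{x_f\}$, and $b_f=b(x_f)$ is invertible. $\square$

Every controllable linear plant with independent inputs has the form (4) in suitable coordinates.

**Assumption 4.** The cost $\ell$ is $C^2$ and convex in $u$. The Hessian $H(u)$ of $\ell_f=\ell(x_f,\cdot)$ satisfies $\alpha I\preceq H(u)\preceq\alpha^{-1}I$ on $\mathbb R^m$, for some $\alpha>0$. Among the measurable $U$-valued inputs that steer (4) from $x_0$ to $x_f$ in time $t_f$, exactly one, $u^\circ$, minimizes $\int_0^{t_f}\ell\,dt$. Moreover, $u^\circ(t)\to u_f\in\operatorname{int}U$ as $t\to t_f$. $\square$

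The input $u^\circ$ may saturate or jump before the end, and no second-order optimality condition is required.

We write $|\cdot|$ for the Euclidean norm, and $U^\sigma$ for the set of points whose closed Euclidean $\sigma$-ball lies in $U$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the problem data, and never on $T_s$, $\bar d$, the blocking or the small parameters chosen in the proofs.

Under Assumption 3, all trajectories of (1) stay in a fixed bounded set. Assumption 1 holds with $a_x(s)=(1+CT_s)s$ and $a_u(s)=CT_ss$, so Theorem 1 gives
$$\gamma_k=0\quad\Longrightarrow\quad\|x(k_f)-x_f\|\le C\bar d\,\tau_k. \tag{5}$$
The main task is to find how long the terminal constraint remains feasible.

### 4.1 The accuracy exponent

Let $b_i^T$ be the $i$-th row of $b_f$. For $0\le q<\max_ir_i$, let $W_q$ be the matrix whose columns are the $b_i$ with $r_i>q$. With $H=H(w)$, define
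$$Z_q=H^{-1}W_q\big(W_q^TH^{-1}W_q\big)^{-1}W_q^T,\qquad M(w)=\sum_q(-1)^q(2q+1)Z_q. \tag{6}$$
The $Z_q$ are $H$-orthogonal projectors with decreasing ranges, and $Z_0=I$. Setting $Z_q=0$ for $q\ge\max_ir_i$, we get
$$M=\sum_{r\ge1}(-1)^{r-1}r\,(Z_{r-1}-Z_r).$$
Hence $M$ and $M^{-1}$ are continuous and bounded on $\mathbb R^m$. Define
$$V(w)=\inf\int_0^1\big\|M(z(s))^{-1}\dot z(s)\big\|\,ds,\qquad \vartheta=V(u_f), \tag{7}$$
where the infimum is over Lipschitz curves $z$ from $w$ to a point outside $\operatorname{int}U$. The function $V$ is Lipschitz and lies within constant factors of the distance to $\mathbb R^m\setminus\operatorname{int}U$. In particular $\vartheta>0$.

If all $r_i$ equal $r$, as for every single-input plant, then $M=(-1)^{r-1}rI$ and
$$\vartheta=\Delta(u_f,\partial U)/r .$$

### 4.2 Plans on short windows

A *window* consists of the last $K$ steps, together with a partition into blocks. Its duration is $\tau=KT_s$. Its mesh $\nu\ge1/K$ is the largest block length divided by $K$. The window is *short* if $\tau,\nu\le\eta_0$, where $\eta_0$ is a sufficiently small constant.

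We index the window backwards, so that $u_p$, $0\le p<K$, acts at time $k_f-1-p$. We use the inner product $\langle u,v\rangle=K^{-1}\sum_pu_p^Tv_p$, the correspondingly normalized norms $|\cdot|_1$ and $|\cdot|_2$, and the maximum norm $|\cdot|_\infty$.

Introduce the *effective input* $\hat u=u+\phi(x,u)$, where
$$\phi(x,u)=b_f^{-1}\big(F(x)-F(x_f)+(b(x)-b_f)u\big).$$
Then $f(x,u)=Ax+T_sB\big(F(x_f)+b_f\hat u\big)$, where $A,B$ describe the sampled integrator chains: $[A^pBy]_{i,q}=\binom pqT_s^qy_i$. For $\lambda\in\mathbb R^n$, set
$$P_K(p)\lambda=\sum_{i,q}\frac{q!}{K^q}\binom pq\lambda_{i,q}b_i,\qquad \bar P(s)\lambda=\sum_{i,q}s^q\lambda_{i,q}b_i .$$
Let $P\lambda$ be the sequence $(P_K(p)\lambda)_{p<K}$, and let $P^*$ be the adjoint of $P$. Define an affine bijection $\xi_K$ of $\mathbb R^n$ by
$$[\xi_K(x)]_{i,q}=\frac{q!}{\tau^{q+1}}\Big[x_f-A^Kx-T_s\sum_{p<K}A^pBF(x_f)\Big]_{i,q}.$$
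For any effective inputs $\hat u$ applied from the state $x$ at the start of the window, direct substitution gives
$$[x(k_f)-x_f]_{i,q}=\frac{\tau^{q+1}}{q!}\big[P^*\hat u-\xi_K(x)\big]_{i,q}. \tag{8}$$
Likewise, for $e\in\mathbb R^m$,
$$\xi_K(x+T_sBb_fe)=\xi_K(x)-K^{-1}P_K(K)^Te. \tag{9}$$

Let $\Pi$ denote averaging over blocks. Let $\Pi_+$ be $\Pi$ followed by setting to zero the blocks not contained in $\{p\ge K/2\}$. Both are orthogonal projectors. Let $\lambda'$ collect the components of $\lambda$ with $q\ge1$.

We have $P_K(p)=\bar P(p/K)+O(1/K)$ for $0\le p\le K$. The terms with $q=0$ do not depend on $p$, and $\int_{1/2}^1\bar P^T\bar P\,ds\succ0$. Therefore, on short windows,
$$|P\lambda|_\infty\le C|\lambda|,\qquad |\Pi P\lambda-P\lambda|_\infty\le C\nu|\lambda'|,\qquad |P\lambda|_2\ge|\Pi P\lambda|_2\ge|\Pi_+P\lambda|_2\ge c|\lambda|. \tag{10}$$

Consider inputs with values in a fixed bounded neighbourhood of $U$. Since $T_s\le\eta_0$, the map $f(\cdot,u)$ is bijective. Each sequence $u$ thus determines a unique nominal trajectory that ends at $x_f$. Let $x_p[u]$ be its state when $u_p$ acts. Gronwall's inequality gives
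$$|x_p[u]-x_f|\le C\tau,\qquad |x_p[u]-x_p[v]|\le C\tau|u-v|_1 .$$
Put $Q(u)=P^*\big(\phi(x_p[u],u_p)\big)_p$ and $\Xi(u)=P^*u+Q(u)$. Then
$$|Q(u)|\le C\tau,\qquad |Q(u)-Q(v)|\le C\tau|u-v|_1. \tag{11}$$
By (8), $\Xi(u)=\xi_K(x_{K-1}[u])$. Hence *$u$ steers $x$ to $x_f$ if and only if $\Xi(u)=\xi_K(x)$.*

**Lemma 1.** Under Assumption 3, there is $C_1$ with the following property. Let $u$ be a plan on a short window and let $\zeta\in\mathbb R^n$. Suppose that $u_p\in U^{C_1|\zeta|}$ for $p\ge K/2$. Then there is a plan $v$ such that
$$\Xi(v)=\Xi(u)+\zeta,\qquad |v-u|_\infty\le C_1|\zeta|,\qquad v_p=u_p\ \text{ for }p<K/2.\qquad\blacksquare$$

**Proof.** Let $Y=\Pi_+P(P^*\Pi_+P)^{-1}$. Then $P^*Y=I$, and (10) gives $|Yy|_\infty\le C_1|y|/2$ for some $C_1$. By (11), the map $y\mapsto\zeta+Q(u)-Q(u+Yy)$ is a $\frac12$-contraction of the ball $|y|\le2|\zeta|$ into itself. Take $v=u+Yy$ at its fixed point. $\blacksquare$

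Assumptions 3 and 4 are in force in the next three lemmas. Let $g=(\nabla\ell_f)^{-1}$, applied entrywise to sequences, and put
$$G_K(\lambda)=P^*g(P\lambda),\qquad G_K^\Pi(\lambda)=P^*g(\Pi P\lambda).$$
By (10), both maps have symmetric Jacobians between $cI$ and $CI$. They are therefore bijections of $\mathbb R^n$ with uniformly Lipschitz inverses. To a state $x$ at the start of the window we attach
$$\lambda=G_K^{-1}(\xi_K(x)),\qquad \bar u=g(P\lambda),\qquad w=\bar u_0,\qquad \omega=|\lambda'| .$$
The sequence $\bar u$ solves the unblocked problem without input constraints and with $F,b,\ell$ frozen at $x_f$. Its last move is $w$, and $|\bar u-w|_\infty\le C\omega$. These quantities do not depend on the partition.

**Lemma 2.** There is $C_2$ such that, on a short window, $w\in U^{C_2(\omega+\tau)}$ implies the following. Some plan steers $x$ to $x_f$, and every such plan $u$ of minimal cost satisfies
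$$|u-\bar u|_\infty\le C(\tau+\nu\omega).\qquad\blacksquare$$

**Proof.** Write $\xi=\xi_K(x)$. For $\zeta\in\mathbb R^n$, let $\lambda^\zeta=(G_K^\Pi)^{-1}(\zeta)$ and $v^\zeta=g(\Pi P\lambda^\zeta)$. The sequence $v^\zeta$ is blocked and $P^*v^\zeta=\zeta$. By (10), $|G_K^\Pi(\lambda)-\xi|\le C\nu\omega$, so
$$|v^\zeta-\bar u|_\infty\le C\big(|\zeta-\xi|+\nu\omega\big). \tag{12}$$
Consider those $\zeta$ for which $|\zeta-\xi|$ is at most the bound on $|Q|$ in (11). By taking $C_2$ large, we can keep the values of $v^\zeta$ inside $U$ with a margin of any prescribed multiple of $\tau$. Feasibility then follows from Lemma 1, applied to $v^\xi$ with the increment $-Q(v^\xi)$.

Now let $u$ be optimal. Put $\zeta=P^*u=\xi-Q(u)$ and $v=v^\zeta$. Since $\Pi P\lambda^\zeta=\nabla\ell_f(v)$ is bounded, (10) gives $|\lambda^\zeta|\le C$. The cost divided by $K$ equals $K^{-1}\sum_p\ell_f(u_p)+R(u)$, where
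$$R(u)=K^{-1}\sum_p\big(\ell(x_p[u],u_p)-\ell_f(u_p)\big)$$
also satisfies (11), because $\ell$ is $C^2$.

We use Clarke's multiplier rule [11, Theorem 6.1.1]. Suppose that $u$ minimizes a locally Lipschitz function $J$ on a closed convex set, subject to finitely many locally Lipschitz constraints $h_i=0$. The rule gives $(\pi_0,\pi)\ne0$, with $\pi_0\in\{0,1\}$, such that
$$0\in\pi_0\partial J(u)-\sum_i\pi_i\partial h_i(u)+\mathcal N(u),$$
where $\partial$ is the generalized gradient and $\mathcal N$ is the normal cone.

Apply this in the space of blocked sequences, with the constraint $\Xi(u)=\xi$. By (11), tested on one block at a time, the generalized gradients of $R$ and of the components of $Q$ have maximum norm at most $C\tau$. With $\theta=\pi-\pi_0\lambda^\zeta$, we obtain a blocked sequence $h$ such that, for all plans $z$,
$$\big\langle\pi_0\big(\nabla\ell_f(u)-\nabla\ell_f(v)\big)-\Pi P\theta+h,\ z-u\big\rangle\ge0,\qquad |h|_\infty\le C\tau(\pi_0+|\theta|). \tag{13}$$

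Take $z=v+\Lambda\tau\,\Pi P\theta/|\theta|$, or $z=v$ if $\theta=0$. Here $\Lambda\ge1$ is a constant fixed below, and $C_2$ is chosen afterwards so that $z$ is a plan. Put $y=|u-v|_2$. We have $P^*(v-u)=0$ and $|z-u|_2\le\min\{\operatorname{diam}U,\ y+C\Lambda\tau\}$. Thus (10) and (13) give
$$\pi_0\alpha y^2+c\Lambda\tau|\theta|\le C\pi_0\Lambda\tau(y+\tau)+C\tau|\theta|,$$
with $c,C$ independent of $\Lambda$ and $C_2$. Fix $\Lambda$ with $c\Lambda\ge C+1$. Then
$$\pi_0\alpha y^2+\tau|\theta|\le C\pi_0\tau(y+\tau).$$
If $\pi_0=0$, then $\pi=\theta=0$, which is excluded. Hence $\pi_0=1$, and $y$, $|\theta|$ and $|h|_\infty$ are at most $C\tau$.

Finally, take $z=v$ on one block and $z=u$ elsewhere. Then (13) gives $\alpha|u_p-v_p|\le C\tau$ on that block. Together with (12), this proves the claim. $\blacksquare$

The next lemma shows that $\omega$ contracts, whereas $w$ accumulates the disturbance.

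**Lemma 3.** Let the windows of lengths $K$ and $K-1$ be short, and let $w\in U$. Apply the effective input $\bar u_{K-1}+e$ for one step. The quantities attached to the next state satisfy
$$\omega^+\le\Big(1-\frac1K\Big)\omega+\frac{C|e|}K,\qquad \Big|w^+-w+\frac{M(w)e}K\Big|\le\rho\Big(\omega+|e|+\frac1K\Big)\frac{|e|}K,$$
where $\rho$ is a fixed, bounded, nondecreasing function with $\rho(s)\to0$ as $s\to0$. $\blacksquare$

**Proof.** Let $K'=K-1$, and let $D$ multiply $\lambda_{i,q}$ by $(K'/K)^q$, so that $P_{K'}(p)D=P_K(p)$. If $e=0$, the tail of $\bar u$, used as effective input, leads from the next state $x^+$ to $x_f$. By (8), we then have $\xi_{K'}(x^+)=G_{K'}(D\lambda)$. For general $e$, (9) gives
$$G_{K'}(\lambda^+)=G_{K'}(D\lambda)-P_{K'}(K')^Te/K'.$$
Thus $|\lambda^+-D\lambda|\le C|e|/K$, which proves the first inequality.

For $\tilde\lambda$ on the segment from $D\lambda$ to $\lambda^+$, all values $g(P_{K'}(p)\tilde\lambda)$ are within $C(\omega+|e|)$ of $w$. As $\omega+|e|+1/K\to0$, the Jacobian of $G_{K'}$ on this segment therefore approaches
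$$\Gamma=\int_0^1\bar P(s)^TH(w)^{-1}\bar P(s)\,ds,$$
uniformly in $w\in U$. Also $w=g(\bar P(0)D\lambda)$ and $w^+=g(\bar P(0)\lambda^+)$. The second inequality follows, with $H(w)^{-1}\bar P(0)\Gamma^{-1}\bar P(1)^T$ in place of $M(w)$.

This matrix is invariant under linear changes of the coordinates $\lambda$. We may thus replace the monomials $s^q$ in $\bar P$ by the Legendre polynomials on $[0,1]$. These are orthogonal, have squared norms $1/(2q+1)$, and take the values $(-1)^q$ at $0$ and $1$ at $1$. Then $\Gamma$ is block diagonal, with blocks $W_q^TH^{-1}W_q/(2q+1)$, and the matrix equals (6). $\blacksquare$

### 4.3 Worst-case accuracy of the two-step strategy

Write $w_k,\omega_k$ for the quantities attached to $x(k)$ on the window of length $K_k$. We first locate the closed loop when the horizon becomes short.

**Lemma 4.** For every $\eta>0$ there are $\tau^\circ\in(0,\eta]$ and $\delta>0$ with the following property. Let the blocking be $(L,\mu)$-fine, with $\bar d,LT_s,\mu\le\delta$. Let $k_0$ be the first starting time of a block of $\mathcal P_0$ with $\tau_{k_0}\le\tau^\circ$. Then $\tau_{k_0}\ge\tau^\circ/2$, and every run of Algorithm 1 satisfies
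$$|w_{k_0}-u_f|+\omega_{k_0}\le\eta.\qquad\blacksquare$$

**Proof.** Let $x^\circ$ and $J^\circ$ be the continuous-time optimal trajectory and cost. Fix $\sigma_0>0$ with $u_f\in U^{2\sigma_0}$. We may assume that $\eta\le\min\{\eta_0,\sigma_0\}$ is so small that, on short windows,
$$|w-u_f|+\omega\le\eta,\quad\tau\le\eta\quad\Longrightarrow\quad\text{optimal plans exist and take values in }U^{\sigma_0}. \tag{14}$$
This is possible by Lemma 2. Let $\eta'$ be a small constant multiple of $\eta$. Choose $\tau^\circ\le\min\{\eta',t_f/2\}$ such that $|u^\circ-u_f|\le\eta'$ on $[t_f-\tau^\circ,t_f)$.

In this proof $o(1)$ refers to $\delta\to0$, and $C^\circ$ may depend on $\tau^\circ$. All blocks have duration $o(1)$, so $\tau_{k_0}\ge\tau^\circ/2$. By nestedness, $k_0$ starts a block of every $\mathcal P_k$ with $k\le k_0$. The induced windows that start at $k_0$ are short, and their map $\xi=\xi_{K_{k_0}}$ is $C^\circ$-Lipschitz.

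Let $u^b$ be the plan obtained by averaging $u^\circ$ over the blocks of $\mathcal P_0$. It converges to $u^\circ$ in $L^1$. Its trajectory started at $x_0$ and its trajectory ending at $x_f$ therefore both converge uniformly to $x^\circ$. With $y^\circ=x^\circ(k_0T_s)$, we obtain on the window
$$\xi(y^\circ)=\Xi(u^b)+o(1)=P^*u_f+O(\eta')+o(1).$$
Here $P^*u_f=G_{K_{k_0}}(\lambda_f)$, where $\lambda_f'=0$ and $P\lambda_f\equiv\nabla\ell_f(u_f)$. Hence there is $r^\circ>0$ such that, for small $\delta$, all states within $r^\circ$ of $y^\circ$ satisfy $|w-u_f|+\omega\le\eta$.

Next, there is $\epsilon^\circ>0$ such that, for small $\delta$, every trajectory of (1) that ends at $x_f$ and has $T_s\sum\ell\le J^\circ+\epsilon^\circ$ stays within $r^\circ$ of $x^\circ$. Otherwise, take counterexamples with $\epsilon^\circ,\delta\to0$. Along a subsequence, the interpolated states converge uniformly and the inputs converge weakly in $L^2$. The limit is admissible because $U$ is convex and (4) is affine in $u$. Its cost is at most $J^\circ$ because $\ell$ is convex in $u$. By uniqueness the limit is $x^\circ$, a contradiction.

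Let $I_k$ be the value of $T_s\sum\ell$ along the closed loop before time $k$, continued by the prediction made at time $k$. We show by induction that
$$\gamma_k=0,\qquad I_k\le J^\circ+\epsilon^\circ/2+C^\circ kT_s\bar d\qquad(k\le k_0).$$
For $k=0$, Lemma 1 changes $u^b$ by $o(1)$ on the window so that it steers $x_0$ to $x_f$. Thus $I_0\le J^\circ+o(1)$.

Suppose that the claim holds at $k<k_0$. For small $\delta$ we have $I_k\le J^\circ+\epsilon^\circ$, so the state predicted for time $k_0$ is within $r^\circ$ of $y^\circ$. The part of the plan from $k_0$ on is optimal for that state, because $k_0$ starts a block. By (14), it takes values in $U^{\sigma_0}$.

The disturbance $d(k)$ moves the states predicted under the tail of the plan by at most $CT_s\bar d$. Lemma 1 restores the terminal constraint by a change of size at most $C^\circ T_s\bar d$ on the window. The result is a plan at time $k+1$. Since $\ell$ is Lipschitz on bounded sets, $I_{k+1}\le I_k+C^\circ T_s\bar d$, which completes the induction.

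At $k=k_0$, the claim gives $|x(k_0)-y^\circ|\le r^\circ$, as required. $\blacksquare$

**Theorem 2.** Let Assumptions 2–4 hold, and let $\vartheta$ be given by (7). For every $\varepsilon\in(0,\vartheta)$ there are $\delta,C_\varepsilon>0$ with the following property. For every nested $(L,\mu)$-fine blocking with $\bar d,LT_s,\mu\le\delta$, the worst-case error of Algorithm 1 satisfies
$$\frac cL\,\bar d\,\Big(LT_s+e^{-(\vartheta+\varepsilon)/\bar d}\Big)\ \le\ E\ \le\ C_\varepsilon\,\bar d\,\Big(LT_s+e^{-(\vartheta-\varepsilon)/\bar d}\Big). \tag{15}$$
Moreover, under Assumptions 2 and 3 alone and for small $T_s$, every deterministic causal controller with values in $U$ has worst-case error at least $c\,\bar dT_s$. $\blacksquare$

**Proof.** We first choose $\eta$ small, depending on $\varepsilon$. We then take $\tau^\circ$ and $k_0$ from Lemma 4, and finally choose $\delta\le\eta$ small. In this proof $o(1)$ denotes quantities that tend to zero with $\eta$, uniformly in time, in the blocking and in the disturbance.

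*Step 1: closed-loop dynamics of $w$ and $\omega$.* Call $k\ge k_0$ *regular* if
$$L/K_k\le\eta\qquad\text{and}\qquad w_k\in U^{C_2(\omega_k+\tau_k)}.$$
By Lemma 4, $k_0$ is regular. Let $k^*$ be the first later time that is not. All windows from $k_0$ to $k^*$ have mesh at most $2\eta$, so they are short.

At a regular time, Lemma 2 gives $\gamma_k=0$, and hence $|x(k)-x_f|\le C\tau_k$. It also shows that the effective input received by the plant is $\bar u_{K_k-1}+e_k$, with
$$|e_k-d(k)|\le C(\tau_k+\eta\omega_k).$$
For small $\eta$, Lemma 3 gives, with some $C_3\ge1$,
$$\omega_{k+1}\le\Big(1-\frac1{2K_k}\Big)\omega_k+\frac{C_3(\|d(k)\|+\tau_k)}{K_k}.$$
Put $\psi_k=\omega_k+2C_3\tau_k$. Since $\tau_{k+1}=(1-1/K_k)\tau_k$,
$$\psi_{k+1}\le\Big(1-\frac1{2K_k}\Big)\psi_k+\frac{C_3\|d(k)\|}{K_k}\qquad(k_0\le k<k^*). \tag{16}$$
In particular $\psi_k\le C\eta$ up to $k^*$. For $k_0\le j\le k\le k^*$, put $S_{j,k}=\sum_{i=j}^{k-1}\|d(i)\|/K_i$. Summing (16), and using $\tau_i/K_i=T_s$, we find
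$$\sum_{i=j}^{k-1}\frac{\omega_i}{K_i}\le C(\eta+S_{j,k}),\qquad\sum_{i=j}^{k-1}\frac{\tau_i}{K_i}\le\eta .$$
The second inequality of Lemma 3 now yields
$$w_{i+1}=w_i-\frac{M(w_i)d(i)}{K_i}+z_i,\qquad\sum_{i=j}^{k-1}|z_i|\le o(1)\,(1+S_{j,k}). \tag{17}$$

*Step 2: evolution of $V(w_k)$.* Let $w\in U$ and $0<s\le\eta$, and put $\Omega=\{w-M(w)e:\|e\|\le s\}$. By uniform continuity, the length (7) of a curve in $\Omega$ is $1+o(1)$ times its length in the fixed norm $\|M(w)^{-1}\cdot\|$. Using a straight segment, we get
$$V(w-M(w)e)\ge V(w)-(1+o(1))\|e\|\qquad(\|e\|\le s).$$
If $V(w)>2s$, then $\Omega\subset\operatorname{int}U$, so every curve in (7) leaves $\Omega$. Cutting it at its first point on $\partial\Omega$ gives
$$\min_{\|e\|=s}V(w-M(w)e)\le V(w)-(1-o(1))s .$$
Since $V$ is Lipschitz, (17) implies, for every disturbance,
$$V(w_k)\ge V(w_j)-(1+o(1))S_{j,k}-o(1). \tag{18}$$
Call $d(i)$ *greedy* if it minimizes $V(w_i-M(w_i)d/K_i)$ among the vectors $d$ of the same norm. If $d(i)$ is greedy and $V(w_i)>2\|d(i)\|/K_i$ for all $j\le i<k$, then also
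$$V(w_k)\le V(w_j)-(1-o(1))S_{j,k}+o(1). \tag{19}$$

*Step 3: upper bound.* Since $\gamma_{k^*-1}=0$, (5) bounds the terminal error by $C\bar d\tau_{k^*}$. If $L/K_{k^*}>\eta$, then $\tau_{k^*}<LT_s/\eta$. Otherwise $V(w_{k^*})\le C\psi_{k^*}=o(1)$, whereas $V(w_{k_0})=\vartheta+o(1)$. By (18),
$$\vartheta-\varepsilon\le S_{k_0,k^*}\le\bar d\,\ln(\tau_{k_0}/\tau_{k^*}).$$
Hence $\tau_{k^*}\le e^{-(\vartheta-\varepsilon)/\bar d}$. This proves the upper bound in (15).

*Step 4: the limit for all controllers.* We use the standard comparison of two mirrored disturbances (see, e.g., [12]). Let the disturbance vanish before the last step and then equal $\pm d$, with $\|d\|=\bar d$. The two terminal states differ by $2T_sBb(x(k_f-1))d$.

Fix a neighbourhood of $x_f$ on which $b^{-1}$ is bounded. If it contains $x(k_f-1)$, one of the two errors is at least $c\bar dT_s$. If it does not, both errors are at least $c$ for small $T_s$, because one step moves the state by at most $CT_s$.

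This proves the last assertion of the theorem. It also proves the lower bound in (15) when $LT_s\ge e^{-(\vartheta+\varepsilon)/\bar d}$. Assume from now on that
$$LT_s<e^{-(\vartheta+\varepsilon)/\bar d}. \tag{20}$$

*Step 5: driving the whole plan close to $\partial U$.* Let $\kappa\in(0,1)$ be a constant that depends only on the problem data. Its value is specified in Step 6, and $\eta$ is chosen after it. Put $\chi=\kappa\varepsilon/4$. We use the following disturbance.

- Before $k_0$, it is zero.
- From $k_0$, it is greedy with norm $\bar d$, until the first time $k_1$ with $V(w_{k_1})\le\chi$.
- From $k_1$, it is greedy with norm $\kappa\bar d$.

The construction stops at the first time $k_2\ge k_0$ that is not regular or has $V(w_{k_2})\le\kappa\bar d$. If $k_1$ has not occurred by then, set $k_1=k_2$.

Before $k_2$ we have $V(w_i)>\kappa\bar d$ and $2/K_i\le2\eta\le\kappa$, so (19) applies. It gives $S_{k_0,k_1}\le\vartheta+o(1)$ and $S_{k_1,k_2}\le\chi+o(1)$. Therefore
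$$\bar d\sum_{i=k_0}^{k_2-1}\frac1{K_i}=S_{k_0,k_1}+\frac{S_{k_1,k_2}}\kappa\le\vartheta+\frac\varepsilon2 .$$
The harmonic sum is at least $\ln(\tau_{k_0}/\tau_{k_2})-1$, so
$$\tau_{k_2}\ge\frac{\tau^\circ}6\,e^{-(\vartheta+\varepsilon/2)/\bar d}. \tag{21}$$
By (20) and (21), $L/K_{k_2}\le\eta$ for small $\delta$. The stopping rule thus implies
$$V(w_{k_2})\le\kappa\bar d+C\psi_{k_2}=o(1).$$

We have $V(w_{k_0})>\chi$, and one step changes $V(w_k)$ by $o(1)$. Hence $V(w_{k_1})=\chi+o(1)$, and (18) gives $S_{k_1,k_2}\ge\chi/2$. Equivalently, $\sum_{i=k_1}^{k_2-1}1/K_i\ge\varepsilon/(8\bar d)$. Iterating (16) from $k_1$ to $k_2$ yields
$$\psi_{k_2}\le2C_3\kappa\bar d+C\eta\,e^{-\varepsilon/(16\bar d)}.$$
For small $\delta$, we conclude that
$$V(w_{k_2})+\omega_{k_2}+\tau_{k_2}\le C\kappa\bar d, \tag{22}$$
with $C$ independent of $\kappa$.

*Step 6: a final push that the input cannot compensate.* By (22), there is a point $z\notin\operatorname{int}U$ with $|z-w_{k_2}|\le C\kappa\bar d$. By convexity, there is a vector $h$ with $|h|=1$ and $h^T(u-z)\le0$ for all $u\in U$. From $k_2$ on, apply $d=-\bar d\,h/\|h\|$.

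Since $k_2-1$ is regular, all remaining states are within $C\tau_{k_2}$ of $x_f$. Let $\hat u$ be the effective inputs that the plant receives from $k_2$ on, and let $\bar u$ be the sequence attached to $x(k_2)$. Whatever the controller does, (22) gives
$$h^T(\hat u_p-\bar u_p)\le C\kappa\bar d-c\bar d\qquad\text{for all }p.$$
Fix $\kappa$ so that $C\kappa\le c/2$. Since $\xi_{K_{k_2}}(x(k_2))=P^*\bar u$, the components of (8) with $q=0$ form the vector
$$\tau_{k_2}\,b_f\,\frac1{K_{k_2}}\sum_p(\hat u_p-\bar u_p).$$
Its norm is at least $c\bar d\tau_{k_2}$. By (21), for small $\delta$ the terminal error is at least $\bar d\,e^{-(\vartheta+\varepsilon)/\bar d}$. Together with Step 4, this proves the lower bound in (15). $\blacksquare$

For the blocking of [1] with a fixed $L$, Theorem 2 shows that the error under fast sampling is smaller than every power of $\bar d$, and it identifies the rate:
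$$\lim_{\bar d\to0}\ \limsup_{T_s\to0}\ \bar d\ln E=\lim_{\bar d\to0}\ \liminf_{T_s\to0}\ \bar d\ln E=-\vartheta .$$
It also gives a sharp threshold. If $\bar d=s/\ln(1/T_s)$ with $s>0$ fixed, then
$$E=T_s^{\min\{1,\vartheta/s\}+o(1)}\qquad\text{as }T_s\to0.$$
For $s<\vartheta$, Algorithm 1 is within a constant factor of the best causal controller, although it does not use $\bar d$.

**Remark 2.** With the dyadic blocking and $N\ge2/\delta$, (15) holds with $L=1$. The number of decision variables then does not depend on $k_f$. The proof does not give a numerical value for $\delta$, because Lemma 4 relies on compactness.

### 4.4 Tightened relaxed SBPC strategy

The exponential term arises because the controller spreads each correction over the whole remaining horizon, so the last planned move drifts towards $\partial U$. Reserving input authority prevents this. The idea of tightening constraints and releasing the margin as time passes is taken from [13, 14]. Here a linear ramp suffices for the nonlinear plant (4) with blocked inputs, and its height does not depend on $k_f$.

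**Algorithm 2.** *Tightened relaxed SBPC strategy.* Fix $\sigma>0$. Run Algorithm 1 with the additional constraint
$$u(j|k)\in U^{\sigma j/K_k},\qquad j=0,\dots,K_k-1,$$
in both optimization steps. $\square$

**Theorem 3.** Let Assumptions 2 and 3 hold. There are $\delta,C_4>0$, independent of $\ell$, with the following property. Let the blocking be nested and $(L,\mu)$-fine, with $LT_s,\mu\le\delta$. If $\sigma\ge C_4\bar d$ and Algorithm 2 has $\gamma_0=0$, then its worst-case error satisfies
$$E\le C\,\bar d\,LT_s,$$
with $C$ independent of $\ell$ and $\sigma$. In particular, the dyadic blocking with $N\ge2/\delta$ attains the optimal order $\bar dT_s$. $\blacksquare$

**Proof.** With $K$ steps to go, the margin required of $u_p$ is $\sigma(1-(p+1)/K)$. At the next time step it decreases by
$$\frac{\sigma(p+1)}{K(K-1)}. \tag{23}$$
Tails of admissible plans are therefore admissible, and (5) remains valid.

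Take $\eta_0$ as in Lemma 1, which does not involve $\ell$. Let $\tau^\circ=\min\{\eta_0,t_f/2\}$ and define $k_0$ as in Lemma 4. For small $\delta$ we have $\tau_{k_0}\ge\tau^\circ/2$.

Suppose that $\gamma_k=0$ and $K=K_k\ge1+L/\eta_0$. Consider the window that starts at $\max\{k_0,k+1\}$, with the partition induced by $\mathcal P_{k+1}$. For small $\delta$ it is short, and its length satisfies $K'\ge cK$.

Under the tail of the current plan, $d(k)$ displaces the state at the start of this window. Let $\zeta$ be the resulting change in $\xi_{K'}$. In both of the following cases, $|\zeta|\le C\bar d/K$.

- If $k+1\ge k_0$, the displacement is $T_sBb(x(k))d(k)$, and (9) applies.
- If $k+1<k_0$, the displacement is at most $CT_s\bar d$, the map $\xi_{K'}$ is $C$-Lipschitz, and $T_s\le t_f/K$.

For $p\ge K'/2$, the released margin (23) is at least $c\sigma/K$. This exceeds $C_1|\zeta|$ if $C_4$ is large enough. Lemma 1 then gives a plan that reaches $x_f$ and satisfies the tightened constraints of time $k+1$. Thus $\gamma_{k+1}=0$.

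By induction, $\gamma_k=0$ at some time with $K_k<1+L/\eta_0$, and (5) gives the bound. Optimality of the order $\bar dT_s$ is the last assertion of Theorem 2. $\blacksquare$

**Remark 3.** The condition $\gamma_0=0$ holds whenever some plan with values in $U^\sigma$ steers $x_0$ to $x_f$. Nominal feasibility without any margin is not enough. For $f(x,u)=x+T_su$, $U=[0,1]$ and $x_0=x_f=0$, every controller has worst-case error at least $t_f\bar d$.
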